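# SAFE CONTROL OF UNKNOWN SYSTEMS FROM ONE DISTANCE SIGNAL: THE OPTIMAL CLEARANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robots without a model of their dynamics often lack a map as well. Simulations suggest that safety filters can then be learned from distance measurements, but the guarantees for these filters require measured states and a smooth barrier function. The distance to the nearest obstacle is nonsmooth, and it hides all other obstacles until they become the nearest. We determine how much room an unknown second-order system needs when this distance is its only measurement. Suppose that the system has $m$ inputs, speed at most $V$, acceleration at most $A$, and an unknown escape input that brakes at rate $\theta$. Up to absolute constants, the worst-case optimal clearance is

$$\frac{V^2}{\theta}\; m\log\Big(1+\frac{A^2}{m\theta^2}\Big).$$

An event-triggered filter attains this clearance with high probability at a polynomial sampling rate, independently of the state dimension and the number of obstacles. The matching lower bound holds for all randomized controllers, exact readings, and every sampling rate. We also determine how long the escape input must remain valid. Below this threshold, no initial clearance suffices, although a robustly safe input exists at every instant.

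## 1 INTRODUCTION

Safety filters override a nominal controller when a constraint is in danger. Control barrier functions (CBFs) provide such filters if the dynamics and the constraint are known (Ames et al., 2017; Xiao & Belta, 2022). For collision avoidance, the room that they need is governed by the braking distance. We ask what replaces the braking distance when the robot knows neither its dynamics nor its surroundings, and can only measure how close it is to a collision.

**Related Work.** Gaussian process (GP) safety filters learn the CBF derivative online and explore when it becomes too uncertain (Castañeda et al., 2025; Capone et al., 2025). Our starting point is the work of Anonymous (2027), which explores with $m$ inputs built from orthogonal perturbations of a safe direction. Its analysis assumes a continuously differentiable CBF, measured states, derivative labels, and known kernel norm bounds. It also shows in simulation that the labels can be obtained by differencing distances. That experiment involves one robot point and one sphere, and joint states and relative positions remain available. The restriction of the distance-based variant to particular systems and constraints is the first limitation listed there.

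Other approaches remove some of these requirements. Ornik et al. (2020) learn local dynamics from measured states. Lanza et al. (2026) need no model, but use output derivatives and a sign-definite input gain. Filters for nonsmooth constraints, unknown environments, and hidden obstacles use a robot model or directional measurements (Glotfelter et al., 2018; Amani et al., 2026; Kim et al., 2026; Wu et al., 2026). Range-based navigation has been analyzed for known vehicle kinematics (Matveev et al., 2011). Safe nonsmooth black-box optimization queries a static function, so there is no momentum (Usmanova et al., 2019). Ho et al. (2021) bound the number of mistakes in online nonlinear control, and Saligrama (2026) derives regret lower bounds from the information that safety permits. To our knowledge, none of this work determines the clearance needed with unknown dynamics and a single nearest-distance signal.

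**Contributions.** We determine the order of this clearance.

1. We give a filter that uses only sampled, perturbed distances. It needs no kernel, state measurement, initial data, or known backup input (Theorem 1).
2. We show how to extract a valid cutting plane for the escape input from one trajectory, even if the nearest obstacle changes at every sample (Proposition 1).
3. We prove a matching lower bound. Each constant amount of information about the escape input can cost a constant fraction of a braking distance, even with ample spare control authority (Theorem 2(i)).
4. We show that robust feasibility at every instant does not make safe learning possible, and we determine for how long one escape input must persist (Theorem 2(ii)).

Section 2 states the problem, Section 3 describes the filter, and Section 4 presents the guarantees. The appendices contain all proofs.

## 2 PROBLEM FORMULATION

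The plant is an unknown, forward complete system

$$\dot x=f(x)+G(x)u,\qquad u\in\mathcal U=\{u\in\mathbb R^m:\|u\|\le1\}. \tag{1}$$

Its surroundings are described by an unknown finite or countable family of gap functions $h_i$. For example, $i$ can run over a dense set of pairs of a robot point and an obstacle point. The clearance is $h=\inf_i h_i$, and a collision means $h<0$. The input acts on the second derivative of each gap:

$$\dot h_i=v_i(x),\qquad \dot v_i=a_i(x,u)=\phi_i(x)+\psi_i(x)^\top u .$$

We abbreviate $h(x(t))$ by $h(t)$, and likewise for other functions. The assumptions below concern every trajectory from the given initial state.

**Assumption 1 (Distance Readings).** At the times $kT_s$, the controller receives $y_k=h(kT_s)+e_k$ with $|e_k|\le q$. It holds its input between readings and observes nothing else. The errors may depend arbitrarily on the past, but not on future random choices of the controller.

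**Assumption 2 (Bounded Motion).** While $h\ge0$, we have $|v_i|\le V$ and $|a_i(x,u)|\le A$ for all $i$ and $u\in\mathcal U$. Moreover, $t\mapsto a_i(x(t),u)$ is $L$-Lipschitz for each fixed $u\in\mathcal U$.

Speed bounds are also used by Capone et al. (2025) and Anonymous (2027). Assumption 2 implies $\|\psi_i\|\le A$.

Fix a braking margin $\theta\in(0,A]$ and a retreat speed $\nu\in(0,V]$, and set $T=8V/\theta$. We call gap $i$ *near* if $h_i\le h+3VT$. This is a version of the almost-active constraints of Glotfelter et al. (2018).

**Assumption 3 (Persistent Escape Input).** There are $D,W>0$ such that the following holds on every time interval of length at most $W$ on which $0\le h\le2D$.

(a) There is one $u^*\in\mathcal U$ with $a_i(x(t),u^*)\ge\theta$ whenever $i$ is near and $v_i(t)\le\nu$.

(b) If $i$ is near throughout a subinterval $[s,t]$ with $t-s\le T$, then $\|\psi_i(t)-\psi_i(s)\|\le\theta/16$.

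The controller knows the constants but not $u^*$. Part (a) allows edges, corners, and any number of obstacles. It excludes being trapped. Part (b) is a low-speed condition: for a mechanical system, $\psi_i$ depends only on the configuration, which changes little in one braking time when speeds are small.

As an example, consider $\ddot r=b+Bu-k(\|\dot r\|)\dot r$ with unknown $b,B$ satisfying $\|b\|+\|B\|\le A/2$, and with $\|\dot r(0)\|\le V$. The speed governor $k\ge0$ is Lipschitz and increases to $A/(2V)$ at speed $V$. Take any unknown intersection of halfspaces whose inward unit normals satisfy $n_i^\top(b+Bu^*)\ge2\theta$ for some $u^*\in\mathcal U$. Then Assumptions 2 and 3 hold with $\nu=2\theta V/A$ and all $D,W$.

**Problem Setting:** We seek the smallest initial clearance from which one controller keeps all such systems safe with high probability. We also seek the smallest $W$ for which this is possible. Both will be expressed through

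$$\Gamma=m\log\Big(1+\frac{A^2}{m\theta^2}\Big). \tag{2}$$

This is the usual information-gain bound for a linear kernel in dimension $m$, evaluated at $A^2/\theta^2$ observations with unit noise (Srinivas et al., 2012). It satisfies $\log2\le\Gamma\le A^2/\theta^2$.

## 3 RANDOMIZED EXPLORATION FOR DISTANCE-BASED SAFETY FILTERS

An affine model of $\ddot h$ is unreliable at a corner. For instance, $\min(r_1,r_2)$ does not respond to a positive step along either axis from the origin, although it increases along the diagonal. Our filter therefore searches directly for $u^*$. Section 3.1 describes a test for a candidate input, and Section 3.2 builds the filter from this test.

### 3.1 Testing an Input with Distance Readings

Let $M=T/T_s$ be an integer, and define

$$\gamma=\frac{\theta}{24A},\qquad p=\frac{\nu}{16V},\qquad K=\frac{20A}{p}.$$

A *test block* for a candidate $w$ with $\|w\|\le1-\gamma$ consists of $M$ steps. After reading $y_k$, $k=1,\dots,M$, it applies $w+\gamma\xi_k$, where the $\xi_k$ are independent and uniform in $\mathcal U$. It records

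$$\chi_k=\mathbf 1\{y_k-y_{k-1}\le\nu T_s/2\},\qquad \ell_k=\frac{2(y_{k+1}-2y_k+y_{k-1})}{T_s^2},$$

where $y_0$ is the preceding reading. The block *passes* if $\sum_k\chi_k<pM$. Otherwise it *fails* and returns

$$g=\frac{m+2}{\gamma M}\sum_{k=1}^M\chi_k\,\operatorname{clip}(\ell_k)\,\xi_k, \tag{3}$$

where $\operatorname{clip}$ is the projection onto $[-K,K]$.

Formula (3) is a randomized gradient estimate in the tradition of Flaxman et al. (2005). It subtracts earlier readings, as do Zhang et al. (2022), and it serves as a separation oracle, as in Lee et al. (2018). Two further features are needed here. The factor $\chi_k$ selects gaps that the candidate is failing to open. Clipping controls the spikes of order $V/T_s$ that occur when the nearest obstacle changes. We show that clipping only reweights the vectors $\psi_i$, so it preserves the direction information that we need.

### 3.2 Event-Triggered Search for an Escape Input

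The filter maintains a polyhedron $\mathcal K$. The candidate $w$ is the mean of the Gaussian measure $\mu=\mathcal N(0,(1/m+\gamma^2/4)I)$ conditioned on $\mathcal K$. A *cut* with unit normal $n$ intersects $\mathcal K$ with $\{u:n^\top(u-w)\ge0\}$ and recomputes $w$. The cut budget and the trigger distance are

$$N=\Big\lfloor\tfrac52\,m\log\Big(1+\frac4{m\gamma^2}\Big)\Big\rfloor,\qquad D=(2N+4)VT. \tag{4}$$

By concavity of the logarithm, $N=O(\Gamma)$ and $D=O(\Gamma V^2/\theta)$.

**Algorithm 1: Event-Triggered Safety Filter from Distance Readings**

1. Apply the nominal input until a reading is at most $D$. Then start an *event* with $\mathcal K=\mathbb R^m$ and $w=0$.
2. Run a *settling block*: apply $w$ for time $T$.
3. Run test blocks for $w$ until one fails.
4. Cut with normal $g/\|g\|$. While $\|w\|>1-\gamma$, cut with normal $-w/\|w\|$. Go to step 2.

Whenever a block finishes with a reading above $D$, the event ends and the filter returns to step 1. The algorithm *aborts* if step 4 receives $g=0$ or if an event requests more than $N$ cuts.

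The search in step 4 is a center-of-gravity method. Gaussian weights were used in this way by Bubeck et al. (2020). The count $N$ interpolates between the perceptron bound (Novikoff, 1962) and bounds of the form $m\log(1/\gamma)$ (Gilad-Bachrach et al., 2004). We claim no novelty for this count.

## 4 THEORETICAL GUARANTEES

Section 4.1 shows that the clearance $D$ suffices. Section 4.2 shows that its order is optimal. The proofs are in Appendices A and B, respectively.

### 4.1 Closed-Loop Safety

A passing block increases the clearance. A failing block loses at most $VT$ and, with high probability, yields a cut with margin. Since only $N$ such cuts are possible, the total loss is bounded.

**Theorem 1 (Safety from Distance Readings).** *There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1)$ and $\kappa=AV/(\theta\nu)$. Suppose that Assumptions 1–3 hold with $D$ from (4) and $W\ge6D/\nu$, that $T/T_s$ is an integer, and that*

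$$T_s\le c\min\Big\{\frac{T}{m^2\kappa^4\log(2\kappa/\delta)},\ \frac{\theta}{m\kappa L}\Big\},\qquad q\le\frac{c\,\theta T_s^2}{m\kappa}. \tag{5}$$

*Let $h(0)\ge D$. Conditionally on the past, each event of Algorithm 1 has probability at least $1-\delta$ of ending within time $6D/\nu$ without abort or collision. Consequently, for every nominal controller and every $t\ge0$,*

$$\Pr\big(h>0\text{ on }[0,t]\big)\ge1-(1+t/T)\,\delta .$$

Neither the state dimension nor the number of obstacles appears. The horizon and the confidence level enter the sampling rate logarithmically, and they do not enter the clearance.

### 4.2 Optimality of the Clearance

A controller that is told the escape inputs needs a clearance of only $O(V^2/\theta)$; see the remark after Lemma 1. A learning controller might hope to match this by sampling quickly and pushing hard against each obstacle that appears. The next theorem excludes this.

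**Theorem 2 (Necessary Clearance and Persistence).** *There is an absolute constant $c>0$ such that the following holds for $m\ge2$, $A\ge2^{19}\theta$, and $0<\nu\le cV$.*

*(i) Let $0\le h_0\le c\Gamma V^2/\theta$. There is a finite family of systems with $h(0)=h_0$, satisfying Assumption 2 for some finite $L$ and Assumption 3 for all $D,W$, such that every controller collides on some member with probability at least $1/2$.*

*(ii) Let $W\le c\Gamma V^2/(\theta\nu)$. For every $h_0\ge0$ and $\delta\in(0,1)$, there is a finite family with $h(0)=h_0$, satisfying Assumption 2 for some finite $L$ and Assumption 3 for this $W$ and all $D$, such that every controller collides on some member with probability at least $1-\delta$.*

*Controllers may be randomized, receive exact readings, and use any $T_s>0$. The families do not depend on $T_s$. All $\psi_i$ are constant, and the escape inputs have norm at most $1/2$.*

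The proof brings two opposing walls close to the robot without either being seen. A weighted sum of their velocities cannot be raised quickly by any input, so some clearance is lost however fast the controller reacts. Each such round uses only two bits of the escape input, and order $\Gamma$ rounds fit within the bounds of Section 2.

In the parameter range of Theorem 2, the two theorems give

$$\text{optimal clearance}=\Theta\Big(\frac{\Gamma V^2}{\theta}\Big),\qquad \text{required persistence}=\Theta\Big(\frac{\Gamma V^2}{\theta\nu}\Big).$$

In the GP literature, information gain bounds the number of samples. Here the same expression gives the number of braking distances that learning costs.

## 5 CONCLUSION AND OPEN PROBLEMS

One distance signal suffices to keep an unknown second-order system away from any number of unknown obstacles, provided that an escape input persists. In the worst case, this takes order $\Gamma$ braking distances. Faster sampling and more accurate readings cannot reduce this order.

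**Limitations and Open Problems.** The results are theoretical. Our upper and lower constants are many orders of magnitude apart, and the lower bound needs $\nu/V$ below a very small absolute constant. It does not apply if other sensors reveal the motion of hidden gaps. We do not know whether the polynomial requirements (5) are optimal or whether Assumption 3(b) can be dropped. Algorithm 1 uses exact centroids, and we ignore computation time. Unlike a GP filter, it keeps no model between events, so its guarantee at fixed $T_s$ covers an exponentially long but finite horizon. The corresponding law for relative degree three and higher is open.

## REFERENCES

M. Amani, M. Alyaseen, Z. Dai, K. M. B. Lee, N. Atanasov, and J. Cortés. BubbleCBF: Constructive safety for second-order systems and application to autonomous robot navigation in unknown environments. arXiv:2610.20895, 2026.

A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 2017.

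Anonymous. Event-triggered structured active exploration with Gaussian process safety filters. Under review at ICLR, 2027.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

A. Capone, R. Cosner, A. Ames, and S. Hirche. Learning safe control via on-the-fly bandit exploration. *ICML*, 2025.

F. Castañeda, J. J. Choi, W. Jung, B. Zhang, C. J. Tomlin, and K. Sreenath. Recursively feasible probabilistic safe online learning with control barrier functions. *IEEE Open Journal of Control Systems*, 2025.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

P. Glotfelter, J. Cortés, and M. Egerstedt. Boolean composability of constraints and control synthesis for multi-robot systems via nonsmooth control barrier functions. *IEEE CCTA*, 2018.

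D. Ho, H. Le, J. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.

T. Kim, H. K. Park, R. Wada, N. Atanasov, S. Koga, and D. Panagou. OcclusionCBF: Backup control barrier functions for safe navigation among hidden dynamic obstacles. arXiv:2609.06342, 2026.

L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann. A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790, 2026.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

A. S. Matveev, H. Teimoori, and A. V. Savkin. A method for guidance and control of an autonomous vehicle in problems of border patrolling and obstacle avoidance. *Automatica*, 2011.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

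A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

M. Ornik, S. Carr, A. Israel, and U. Topcu. Control-oriented learning on the fly. *IEEE Transactions on Automatic Control*, 2020.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 1967.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 2012.

I. Usmanova, A. Krause, and M. Kamgarpour. Safe non-smooth black-box optimization with application to policy search. arXiv:1912.09466, 2019.

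S. Wu, T. Liu, J. Ding, Y. Li, T. Chai, and Z.-P. Jiang. Safety-critical output-feedback control of mobile robots with finite-range, set-valued obstacle measurements. arXiv:2611.36836, 2026.

W. Xiao and C. Belta. High-order control barrier functions. *IEEE Transactions on Automatic Control*, 2022.

Y. Zhang, Y. Zhou, K. Ji, and M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. *Automatica*, 2022.

## A PROOFS FOR THE SAFETY GUARANTEE

Write $\tau=T_s$. For small enough $c$, condition (5) implies

$$pM\ge1,\quad A\tau\le\frac\nu8,\quad L\tau\le A,\quad q\le\frac{\nu\tau}{16},\quad \frac{m+2}{\gamma}\Big(\frac{L\tau}3+\frac{8q}{\tau^2}\Big)\le\frac{p\theta}{128}. \tag{6}$$

### A.1 Slow Gaps Point Toward the Escape Input

**Lemma 1.** *Let $[t-T,t]$ lie in an interval covered by Assumption 3, with escape input $u^*$. Suppose that $w\in\mathcal U$ and $\|u(s)-w\|\le\gamma$ on $[t-T,t]$. If $h_i(t)\le h(t)+VT$ and $v_i(t)<\nu$, then $\psi_i(t)^\top(u^*-w)\ge\theta/2$.*

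*Proof.* The function $h_i-h$ is $2V$-Lipschitz, so $i$ is near throughout $[t-T,t]$. If the conclusion fails, Assumption 3(b) gives

$$\psi_i(s)^\top(u^*-u(s))<\frac\theta2+\frac{2\theta}{16}+A\gamma<\frac{3\theta}4$$

on this interval. By Assumption 3(a), $\dot v_i\ge\theta/4$ whenever $v_i\le\nu$. Thus $v_i$ cannot fall below $\nu$ after reaching it. Since $v_i(t)<\nu$, we have $v_i<\nu$ throughout. But then $v_i(t)\ge-V+\theta T/4=V\ge\nu$, a contradiction. □

The same argument applies to a controller that uses a valid escape input at every instant. After time $T$, all gaps within $VT$ of the clearance open at speed at least $\nu$. Such a controller therefore loses at most $VT=8V^2/\theta$.

### A.2 Depth and Duration of an Event

**Lemma 2.** *Until an event ends or aborts, $VT\le h\le2D$. The event contains at most $6D/(\nu T)$ blocks.*

*Proof.* Consider a passing block on which $h\ge0$. At most $pM+1\le2pM$ of its measured increments are at most $\nu\tau/2$. The corresponding true increments are at least $-V\tau$. All other true increments are at least $\nu\tau/2-2q\ge3\nu\tau/8$. Since $p\le1/16$, the block increases $h$ by at least

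$$T\big[(1-2p)\tfrac38\nu-2pV\big]\ge\nu T/5 .$$

An event starts either at time zero or one step after a reading above $D$. Hence it starts with $h\ge D-q-V\tau\ge D-VT$. When any of its blocks begins, at most $N$ failing blocks and $N+1$ settling blocks have been completed. Let $P$ be the number of completed passing blocks. By induction, the block begins with

$$h\ge D-(2N+2)VT+P\nu T/5=2VT+P\nu T/5,$$

and so $h\ge VT$ throughout it.

Every block also begins with $h\le D+q\le D+VT$. This gives $h\le2D$ throughout and $P\le5(2N+3)V/\nu$. The number of blocks is therefore at most $5(2N+3)V/\nu+2N+2\le6D/(\nu T)$. □

Since $W\ge6D/\nu$, Assumption 3 supplies one escape input $u^*$ for the entire event.

### A.3 A Failing Block Yields a Cut

**Proposition 1.** *There is an absolute $c'>0$ such that, conditionally on the past, each test block has the following property with probability at least $1-3\exp(-c'M/(m^2\kappa^4))$. If the block fails, then $g\ne0$ and*

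$$g^\top(u^*-w)\ge3\gamma\|g\|.$$

*Proof.* Let $t_k$ be the time of reading $y_k$. The random events used below do not involve $u^*$, so $u^*$ may depend on the whole trajectory.

*Step 1: a concave model of the label.* Let $\bar\ell_k$ be the label $\ell_k$ computed from exact distances, and define

$$F_k(\xi)=\frac2{\tau^2}\Big[\inf_i\Big\{h_i(t_k)+\tau v_i(t_k)+\frac{\tau^2}2a_i(x(t_k),w+\gamma\xi)\Big\}-2h(t_k)+h(t_{k-1})\Big].$$

This function is concave and $\gamma A$-Lipschitz. Both $F_k$ and $\chi_k$ are determined before $\xi_k$ is drawn. At $\xi=\xi_k$, the expression in braces differs from $h_i(t_{k+1})$ by at most $L\tau^3/6$. Therefore

$$|F_k(\xi_k)-\bar\ell_k|\le L\tau/3,\qquad|\ell_k-\bar\ell_k|\le8q/\tau^2. \tag{7}$$

*Step 2: few labels are clipped.* The function $h(t)-At^2/2$ is an infimum of concave functions. Hence $\bar\ell_k\le2A$. Telescoping gives $\sum_k\bar\ell_k\ge-4V/\tau=-\theta M/2$. The nonnegative numbers $2A-\bar\ell_k$ thus sum to at most $5AM/2$. It follows that at most $5AM/(2K)=pM/8$ indices have $\bar\ell_k\le A-K$. By (6) and (7), all other indices satisfy $|F_k(\xi_k)|<K$.

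*Step 3: selected gradients point toward $u^*$.* Almost surely, $F_k$ is differentiable at $\xi_k$. Write $\nabla F_k(\xi_k)=\gamma\bar\psi_k$. Take a minimizing sequence of indices $i$ in $F_k(\xi_k)$. Every limit point of $\gamma\psi_i(t_k)$ along this sequence is a supergradient, so it equals $\gamma\bar\psi_k$.

Suppose that $\chi_k=1$, and let $i$ attain the infimum in braces up to $A\tau^2/3$. Using $|a_i|\le A$, $\bar\ell_k\le2A$, and (6), we obtain

$$
\begin{aligned}
h_i(t_k)-h(t_k)+\tau v_i(t_k)&\le h(t_{k+1})-h(t_k)+A\tau^2\\
&\le h(t_k)-h(t_{k-1})+2A\tau^2\\
&\le\nu\tau/2+2q+2A\tau^2\le7\nu\tau/8 .
\end{aligned}
$$

Thus $v_i(t_k)<\nu$ and $h_i(t_k)-h(t_k)\le2V\tau\le VT$. The input has been within $\gamma$ of $w$ since the last settling block began, so Lemma 1 applies. Passing to the limit gives

$$\bar\psi_k^\top(u^*-w)\ge\theta/2,\qquad\|\bar\psi_k\|\le A\qquad\text{whenever }\chi_k=1. \tag{8}$$

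*Step 4: the estimate is close to a nonnegative combination of these gradients.* Let $\rho(\xi)=(m+2)(1-\|\xi\|^2)/2$. This function vanishes on the unit sphere, and $\nabla\rho=-(m+2)\xi$. For Lipschitz $\Phi$ and $\xi$ uniform in $\mathcal U$, integration by parts gives the Stein identity

$$\mathbb E[(m+2)\,\Phi(\xi)\,\xi]=\mathbb E[\rho(\xi)\nabla\Phi(\xi)].$$

Apply it to $\Phi=\operatorname{clip}\circ F_k$, whose gradient is $\mathbf 1\{|F_k|<K\}\nabla F_k$ almost everywhere. With $\omega_k=\chi_k\rho(\xi_k)\mathbf 1\{|F_k(\xi_k)|<K\}$, it shows that

$$X_k=\frac{m+2}\gamma\chi_k\operatorname{clip}(F_k(\xi_k))\,\xi_k-\omega_k\bar\psi_k$$

are martingale differences. Their norms are at most $b=2(m+2)K/\gamma$. For such differences, $\Pr(\|\sum_kX_k\|\ge r)\le2\exp(-r^2/(2Mb^2))$ (Pinelis, 1994, Theorem 3.5). Take $r=Mp\theta/128$. Clipping is 1-Lipschitz, so (6) and (7) give

$$\Big\|g-\frac1M\sum_k\omega_k\bar\psi_k\Big\|\le\frac{p\theta}{64}, \tag{9}$$

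except with probability $2\exp(-c'M/(m^2\kappa^4))$.

*Step 5: the combination has enough weight.* We have $\Pr(\rho(\xi)\ge1/2)=(1-\frac1{m+2})^{m/2}\ge1/2$. By Azuma's inequality,

$$\sum_k\chi_k\mathbf 1\{\rho(\xi_k)\ge1/2\}\ge\frac12\sum_k\chi_k-\frac{pM}8,$$

except with probability $\exp(-p^2M/128)\le\exp(-c'M/(m^2\kappa^4))$. If the block fails, Step 2 then leaves at least $pM/4$ indices with $\omega_k\ge1/2$. Hence $\omega=M^{-1}\sum_k\omega_k\ge p/8$.

The error in (9) is therefore at most $\omega\theta/8$. Since $\|u^*-w\|\le2$, (8) yields $g^\top(u^*-w)\ge\omega\theta/4>0$ and $\|g\|\le2\omega A$. The claim follows from $\theta/(8A)=3\gamma$. □

### A.4 Number of Cuts

We use two classical facts. First, a halfspace containing the mean of a log-concave probability density has probability at least $1/e$ (Lovász & Vempala, 2007). Second, under a centered Gaussian measure, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).

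**Lemma 3.** *Let $\|u^\circ\|\le1$. If $k$ successive cuts starting from $\mathbb R^m$ have normals $n_j$ and centers $w_{j-1}$ with $n_j^\top(u^\circ-w_{j-1})\ge\gamma$, then $k\le N$.*

*Proof.* The first fact gives $\mu(\mathcal K)\le(1-1/e)^k$. Moreover, $\mathcal K$ contains $u^\circ+\mathcal S$, where $\mathcal S=\{z:|n_j^\top z|\le\gamma\text{ for all }j\le k\}$.

Put $\sigma^2=1/m+\gamma^2/4$ and $\alpha=4/(m\gamma^2)$. Symmetry of $\mathcal S$ gives $\mu(u^\circ+\mathcal S)\ge e^{-1/(2\sigma^2)}\mu(\mathcal S)$. Here $1/\sigma^2=m\alpha/(1+\alpha)\le m\log(1+\alpha)$. The density of $\mu$ is at least $(1+\alpha)^{-m/2}$ times that of $\mathcal N(0,\gamma^2I/4)$, under which each slab has probability above $0.954$. The second fact now gives

$$(1-1/e)^k\ge(1+\alpha)^{-m}\,0.954^k .$$

Since $\log(0.954/(1-1/e))>2/5$, we obtain $k\le N$. □

### A.5 Proof of Theorem 1

Since $N=O(A^2/\theta^2)$, Lemma 2 bounds the number of blocks in an event by $O(\kappa^2)$. By (5) and a union bound, the conclusion of Proposition 1 holds for all of them with probability at least $1-\delta$. Suppose that it does, and set $u^\circ=(1-2\gamma)u^*$.

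A cut from a failing block satisfies $n^\top(u^\circ-w)\ge3\gamma-2\gamma=\gamma$. A cut with $n=-w/\|w\|$ and $\|w\|>1-\gamma$ satisfies $n^\top(u^\circ-w)\ge\|w\|-\|u^\circ\|\ge\gamma$. By Lemma 3, an $(N+1)$-st cut is never requested, so the event does not abort. By Lemma 2, it ends within time $6D/\nu$ without collision.

Between events, the latest reading exceeds $D$, so $h\ge D-q-V\tau>0$. Every event lasts at least $T$. Hence at most $1+t/T$ events begin by time $t$, and a union bound completes the proof. □

## B PROOFS FOR THE LOWER BOUND

Choose units with $V=\theta=1$. A gap is then near if it is at most $h+24$. We call gaps *walls* and their values *heights*. Fix

$$\varepsilon=10^{-9},\qquad R=25001,\qquad S=30000,$$

and take the constant in Theorem 2 small enough that $2\nu R\le\varepsilon/2$. The argument is a resisting-oracle construction in the sense of Nemirovski & Yudin (1983). It uses a bounded number of choices per round, so the choices can be drawn at random in advance.

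### B.1 The Family of Systems

**Dynamics.** The state consists of a clock $t$ and finitely many pairs $(h_j,v_j)$, with

$$\dot h_j=v_j,\qquad\dot v_j=\varphi_j(s)+\psi_j^\top u+\beta(v_j),\qquad s=t+\min_jh_j . \tag{10}$$

This is a point mass in an orthant, and $h$ is its Euclidean distance to the boundary. We call $\varphi_j+\psi_j^\top u$ the *drive* of wall $j$. All drives will be bounded in absolute value by $A/2$.

The function $\beta$ is continuous, piecewise linear, and nonincreasing. It equals $A/2$ on $(-\infty,-1]$, zero on $[-1+\eta,\nu]$, and $-A/2$ on $[2\nu,\infty)$. The number $\eta\le1/8$ is fixed below. Velocities therefore stay in $[-1,2\nu]$. Consequently, $s$ is nondecreasing with rate at most $1+2\nu$, and $h-2\nu t$ is nonincreasing.

**Rounds.** Let $d=\min\{\lfloor m/2\rfloor,\lfloor2^{-38}A^2\rfloor\}$, and let $l\ge1$ be the largest integer with $8\sqrt d\,2^{16l}\le A$. A *wave* consists of $n=dl$ successive rounds, with $l$ rounds on each of $d$ disjoint pairs of input coordinates. We have

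$$n\ge2^{-39}\Gamma. \tag{11}$$

Indeed, if $d=\lfloor2^{-38}A^2\rfloor$, this follows from $\Gamma\le A^2$. Otherwise $d\ge m/3$ and $A<8\sqrt d\,2^{32l}$, which give $\Gamma\le150\,dl$.

Each coordinate pair has an origin $o\in\mathbb R^2$ and a scale $\lambda$. They begin each wave at $o=0$ and $\lambda=20\sqrt d$. A round uses the local input $\bar u=\lambda(u_{\rm pair}-o)$. Its *scenario* consists of

$$z_1\in\{\pm8\},\quad z_2\in\{\pm\tfrac1{32}\},\quad\sigma_1,\sigma_2\in\{\pm1\},\quad H_P,H_Q\in\varepsilon\mathbb Z\cap[26,25002].$$

The number of scenarios is an absolute constant, which we denote by $1/p_0$. After the round, we replace $(o,\lambda)$ by $(o+z/\lambda,\,2^{16}\lambda)$, where $z=(z_1,z_2)$.

Each round has six walls. When a wall is *on*, its drive is $2+a^\top(\bar u-b)$, with the following data. This also defines its constant vector $\psi_j$.

| Wall | $a$ | $b$ | Nominal height $H$ |
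|---|---|---|---|
| $E_1^\pm$ | $\pm(0,16)$ | $(0,0)$ | $26$ |
| $E_2^\pm$ | $\pm(4096,0)$ | $(z_1,0)$ | $1402$ |
| $P$ | $(\sigma_1,-\sigma_2)$ | $z$ | $H_P$ |
| $Q$ | $-256(\sigma_1,-\sigma_2)$ | $z$ | $H_Q$ |

**Schedule.** Round $k$ starts when $s$ first reaches $S_k$. Here $S_1=h_0$, and consecutive rounds of a wave have $S_{k+1}=S_k+S$. The walls of round $k$ have $h_j(0)=S_k+H_j$ and $v_j(0)=-1$. For $s\le S_k$ they are *off*, meaning $\varphi_j=-\|\psi_j\|$. They are on from $s=S_k+1$. An additional wall has $\psi=0$, drive $1$, initial height $h_0$, and initial velocity zero.

For part (i), there is $J=1$ wave, and we set $\Lambda=nS$. For part (ii), there are $J$ waves whose starting values of $s$ differ by $\Lambda=nS+2W+2$. In this case the walls of a wave starting at $s_0$ stay on until $s_0+nS$. From $s_0+nS+1$ they are *retired*, meaning $\varphi_j=\|\psi_j\|+1$. All transitions are linear in $s$. Finally, set $s_{\rm end}=h_0+J\Lambda$ and $\eta=1/s_{\rm end}$.

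**Lemma 4.** *For every choice of scenarios, system (10) satisfies the assumptions stated in Theorem 2.*

*Proof.* Every wall of a round has $20\le\|\psi_j\|\le20\sqrt d\,2^{16l-4}\le A/6$. Since $\|z\|\le9$, all points $o+b/\lambda$ have norm at most $10/(20\sqrt d)\le1/2$. The drive is thus at most $3\|\psi_j\|\le A/2$ in absolute value in every mode. Hence $|\dot v_j|\le A$. The functions $\varphi_j$ and $\beta$ are Lipschitz, and $s$ and $v_j$ are Lipschitz in time. This proves Assumption 2 with an $L$ independent of the controller. Assumption 3(b) holds because $\psi_j$ is constant.

A wall of round $k$ satisfies

$$h_j\ge S_k+H_j-t=h+H_j+S_k-s. \tag{12}$$

It is therefore not near while $s\le S_k+1$.

For each wave, let $u^*$ consist of the final origins of the $d$ pairs, with zeros in all other coordinates. Then $\|u^*\|\le1/2$. In the local coordinates of any round of this wave, $\|\bar u^*-z\|\le10\cdot2^{-16}<2^{-12}$. The table shows that every wall that is on has drive at least $1$ at $u^*$. Retired walls and the additional wall have drive at least $1$ at every input. The bound at $u^*$ therefore also holds during retirement. Moreover, $\beta(v_j)\ge0$ when $v_j\le\nu$.

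This proves Assumption 3(a) for a single wave. For several waves, $s$ advances by at most $2W$ in time $W$. Any such interval therefore contains near, unretired walls from at most one wave. □

### B.2 One Round Lowers the Clearance

A wall strictly above the minimum affects neither the readings nor any other wall. By (12), the readings up to the start of a round are thus independent of its scenario and all later scenarios.

For a wall with data $(a,b)$, define

$$\zeta_t(r)=\int_{t-r}^ta^\top(\bar u(t')-b)\,dt',\qquad0\le r\le\tfrac1{16}.$$

We say that a continuous function of $r$ starting at zero *exits downward* if it reaches $-1/2$ on $[0,1/16]$ without first reaching $1/2$.

**Lemma 5.** *Suppose that a wall is on during $[t-1/16,t]$ and that $\zeta_t$ is uniformly within $1/8$ of a function that exits downward. Then $v(t)\le-1/8$.*

*Proof.* There is $r_0\le1/16$ with $\zeta_t(r_0)\le-3/8$ and $\zeta_t\le5/8$ on $[0,r_0]$. Recall that $\beta(v)\le0$ for $v>-7/8$. If $v>-7/8$ throughout $[t-r_0,t]$, then

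$$v(t)\le2\nu+2r_0-3/8\le-1/8.$$

Otherwise, integrate from the last time in this interval at which $v\le-7/8$. This gives $v(t)\le-7/8+1/8+5/8=-1/8$. □

**Proposition 2.** *Fix a deterministic controller and the scenarios before round $k$. Suppose that the round starts at time $t_k$ with $h(t_k)\ge0$. For at least one scenario of this round, $h$ falls below $h(t_k)-\varepsilon$ during $[t_k,t_k+R]$.*

*Proof.* While a wall is off, its drive is nonpositive, so its velocity stays in $[-1,-1+\eta]$. Since $t_k\le S_k\le s_{\rm end}$, each wall of the round has height $h(t_k)+H_j+e_j$ at time $t_k$. Here $e_j\in[0,1]$ does not depend on the nominal heights.

Shift time and height so that $t_k=0$ and $h(0)=0$, and suppose that the claim is false. In every scenario we then have

$$-\varepsilon\le h\le\varepsilon/2\quad\text{on }[0,R]. \tag{13}$$

The six walls are on during $[2,R]$, and walls of later rounds are not near. The total upward movement of any wall during $[0,R]$ is at most $\varepsilon/2$.

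Call $t\in[3,R]$ *quiet* for a pair $E_i^\pm$ if $|\zeta_t|<1/2$ throughout $[0,1/16]$ for this pair. At any other time in $[3,R]$, Lemma 5 shows that one of the two walls has velocity at most $-1/8$. By (13), each wall can move downward by at most $H+2$ in total. The times that are not quiet therefore have measure at most $16(H+2)$. This is $448$ for $E_1^\pm$ and $22464$ for $E_2^\pm$.

At first, take $H_P=H_Q=25002$. Then $P$ and $Q$ stay strictly above the minimum until time $25000$.

*Step 1: choose $z_1,\sigma_1$ so that $P$ descends.* Until time $1400$, the walls $E_2^\pm$ also stay strictly above the minimum. The input on $[0,1400]$ is therefore the same for all choices of $z$ and $\sigma$.

For each $t$, the two integrals $\int_{t-1/16}^t(\bar u_1\mp8)$ differ by $1$, so one has absolute value at least $1/2$. Hence, for at least one of the four choices of $(z_1,\sigma_1)$, the function

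$$r\mapsto\sigma_1\int_{t-r}^t(\bar u_1-z_1) \tag{14}$$

exits downward. Fix a choice for which this happens on a set of $E_1$-quiet times in $[3,1400]$ of measure at least $(1397-448)/4>237$.

At these times, $|\int_{t-r}^t(\bar u_2-z_2)|\le1/32+1/512<1/8$ for either value of $z_2$. Thus $\zeta_t$ for $P$ is within $1/8$ of (14), and Lemma 5 gives $v_P\le-1/8$. Whatever $z_2$ and $\sigma_2$ are, $P$ is at least $29$ below its starting height at every time in $[1400,25000]$.

*Step 2: choose $z_2,\sigma_2$ so that $Q$ descends.* With $z_1$ fixed, the input on $[0,25000]$ is independent of $(z_2,\sigma_2)$. Since $256z_2=\pm8$, the same argument provides a choice for which

$$r\mapsto256\,\sigma_2\int_{t-r}^t(\bar u_2-z_2)$$

exits downward on a set of $E_2$-quiet times in $[1400,25000]$ of measure at least $(23600-22464)/4=284$. At these times, $256\,|\int_{t-r}^t(\bar u_1-z_1)|\le1/32$. Lemma 5 gives $v_Q\le-1/8$.

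Choose a time $t^*$ in this set that is preceded by at least $240$ of its measure. At $t^*$, both $P$ and $Q$ have descended by an amount in $[29,25000]$, and $v_Q(t^*)\le-1/8$.

*Step 3: choose the heights.* Decrease $H_P$ and $H_Q$ so that the correspondingly translated paths of $P$ and $Q$ lie in $[2\varepsilon,3\varepsilon]$ at time $t^*$. The bounds on the descents and on $e_j$ show that this is possible within $\varepsilon\mathbb Z\cap[26,25002]$.

On $[0,t^*]$, the translated paths stay at or above $3\varepsilon/2$. By (13), they are strictly above the minimum. The readings, inputs, and velocities up to $t^*$ are therefore unchanged. By uniqueness of solutions, the translated paths are the actual paths in the new scenario.

*Step 4: the two walls cannot both be stopped in time.* Put $\bar v=v_P+v_Q/256$. We have $\bar v(t^*)\le2\nu-1/2048\le-1/3000$. Whenever $\bar v\ge-1/3000$, both velocities exceed $-7/8$, because neither exceeds $2\nu$. Both $\beta$ terms are then nonpositive. The input cancels from the weighted sum of the drives, so $\dot{\bar v}\le2+2/256<3$ at such times. Consequently,

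$$\bar v(t^*+r)\le-\frac1{3000}+3r\qquad\text{for }0\le r\le\frac1{9000}.$$

Over this interval, the weighted mean $(256h_P+h_Q)/257$ decreases by at least $(256/257)/(5.4\cdot10^7)>18\varepsilon$. It starts at or below $3\varepsilon$ and is an upper bound on $h$. This contradicts (13). □

### B.3 Proof of Theorem 2

Draw all scenarios independently and uniformly, and condition on the controller's random seed. Call a round *successful* if a collision precedes its start or if it lowers the clearance as in Proposition 2. A round that never starts also counts as successful, since then $h=s-t\to-\infty$.

Success of a round is determined by the scenarios up to that round. By Proposition 2, its probability given the earlier scenarios is at least $p_0$. The number $Z$ of successes thus stochastically dominates a binomial variable with parameters $Jn$ and $p_0$. The Chernoff bound gives

$$\Pr(Z\ge p_0Jn/2)\ge1-e^{-p_0Jn/8}. \tag{15}$$

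Suppose that no collision ever occurs. Then $t\le s$, so $s$ reaches $s_{\rm end}$ at a time $t_{\rm end}\le s_{\rm end}$. The intervals $[t_k,t_k+R]$ are disjoint and precede $t_{\rm end}$, because $(1+2\nu)R<S$. The nonincreasing function $h-2\nu t$ loses at least $\varepsilon$ in every successful round. Hence $0\le h(t_{\rm end})\le h_0+2\nu s_{\rm end}-\varepsilon Z$, which gives

$$\varepsilon Z\le2h_0+2\nu J\Lambda. \tag{16}$$

Choose the absolute constant $c$ so small that $2\nu(S+2)\le\varepsilon p_0/8$ for $\nu\le c$ and that $4c\Gamma\le\varepsilon p_0n/8$. The second choice is possible by (11).

*Part (i).* Here $J=1$, $\Lambda=nS$, and $h_0\le c\Gamma$. The right side of (16) is at most $\varepsilon p_0n/4$, so the event in (15) forces a collision. If $p_0n\ge8$, its probability exceeds $1/2$.

If $p_0n<8$, then $\Gamma$ is bounded by an absolute constant, and we may assume $c\Gamma\le1/3$. In this case use a single wall of the form (10) with $\psi=0$, drive $1$, and initial velocity $-7/8$. It descends by $49/128>1/3$ under every input, so a collision is certain.

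*Part (ii).* Since $\nu W\le c\Gamma$, we have $2\nu\Lambda\le\varepsilon p_0n/4$. Choose $J$ so large that $2h_0\le\varepsilon p_0Jn/8$ and $e^{-p_0Jn/8}\le\delta$. The right side of (16) is then at most $3\varepsilon p_0Jn/8$. By (15), a collision occurs with probability at least $1-\delta$.

These bounds hold for every seed. Averaging over the seed and then over the finite family shows that every randomized controller has at least the stated collision probability on some fixed member. □
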